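# The Horizon Cost of Preference-based Reinforcement Learning without a Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Wang, Yang, Singh and Dubrawski gave the first finite-time guarantees for preference-based reinforcement learning (PbRL). In their model, the better of two policies wins a comparison by a margin *at least* proportional to the value gap. Their algorithms use $\tilde O(H^2SA/\varepsilon^2)$ comparisons, a factor $H$ more than numerical scores of whole trajectories would require. We ask whether this factor is the price of ordinal feedback. For deterministic transitions it is not: $H^{1+o(1)}SA/\varepsilon^2$ comparisons suffice up to logarithms, without a simulator, and the exponent $1$ is optimal. The main tool is a test that decides up to $H$ local questions for the price of one, although the noise may depend arbitrarily on the pair compared. For stochastic transitions and $S\ge H^2$, we show that the $H^2$ rate is optimal among learners that use only the outcomes of comparisons between policies.

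## 1 Introduction

Human labelers find it easier to compare two behaviors than to score one. Most analyses of PbRL turn such comparisons back into numbers through a link function, such as the logistic link. Xu et al. [1] ask much less of the labeler. The winning probability of the better policy is only bounded from below, so a labeler may be decisive on one close pair and hesitant on another. Reward differences cannot then be recovered from preference probabilities.

The PPS algorithm of [1] solves a dueling bandit at each state to accuracy $\varepsilon/H$, for a total of $\tilde O(H^2SA/\varepsilon^2)$ comparisons. Each comparison informs one state, although a trajectory makes $H$ decisions. With numerical scores, one can vary all $H$ decisions together and separate their effects by averaging. In the model of [1], averaging can give the wrong sign (Section 3). This leads to our question:

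**Can one comparison serve all $H$ steps of a trajectory when there is no link function?**

**Our Contributions.** The answer depends on the transitions.

- We give a test that finds the signs of up to $H$ successive deviations from a path, each to accuracy $\gamma$, with $\tilde O(1/\gamma^2)$ comparisons in total (Theorem 1).
- For every deterministic MDP and every fixed $a>0$, we find an $\varepsilon$-optimal policy with $H^{1+a}SA/\varepsilon^2$ comparisons, up to logarithms (Theorem 5). The exponent cannot go below $1$. We need no simulator, no partial trajectories and no strong stochastic transitivity.
- For stochastic MDPs, we prove a lower bound of $\Omega(\min\{H^2,S\}SA/\varepsilon^2)$ for learners that use only comparison outcomes (Theorem 7). PPS is such a learner, so it is optimal in this class when $S\ge H^2$.

We do not settle the stochastic case for learners that also inspect the compared rollouts. Our bounds concern samples, and we make no claim about running time.

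**Related Work.** To our knowledge, $H^2SA/\varepsilon^2$ is the best published bound linear in $SA$ under the assumption of [1], even for deterministic MDPs. Later work assumes a known link [2, 3], seeks a von Neumann winner [2], or finds stationary policies under one unknown link [4].

Numerical trajectory feedback is well understood for known dynamics [5] and for paths in acyclic graphs [6]. In our normalization, the leading term in [5] is $HSA/\varepsilon^2$. Our deterministic lower bound adapts the multi-task bandit construction familiar from [5, 7], and we include it for completeness.

Cohen-Addad et al. [8] optimize from *noiseless* comparisons by guessing weights, testing a certificate of optimality, and cutting. We follow this outline. Our difficulty is that we can afford only about $SA/H$ accurate tests, while there are $SA$ unknowns. We also borrow:

- randomized truncation from multilevel Monte Carlo [10];
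- a weak form of the Alon–Yuster inequality [11];
- the bunches of Thorup and Zwick [12];
- the entropic center of overlapping convex bodies from Dong et al. [9];
- reweighting of violated constraints, in the spirit of Clarkson [13].

## 2 Problem Setup

**MDP Formulation.** We use the model of [1]. There are $S$ states in total, split into $H\ge2$ layers, and $A\ge2$ actions. Episodes start at $s_0$. Rewards $r(s,a)\in[0,1]$ are hidden, and values $v^\pi(s)$ lie in $[0,1]$. Policies are deterministic. Given $\varepsilon,\delta\in(0,1)$, the learner must return $\pi$ with $v^\pi(s_0)\ge v^*(s_0)-\varepsilon$ with probability at least $1-\delta$.

**Preferences on Trajectories.** A comparison of $\tau$ with $\tau'$ favors $\tau$ with probability $\frac12+\phi(\tau,\tau')$, independently of the past. The function $\phi$ is antisymmetric. Let $\phi_s(\pi,\pi')$ be its mean over independent rollouts of $\pi$ and $\pi'$ from $s$.

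**Assumption 1** ([1])**.** There is a known $C_0\in(0,1]$ such that $\phi_s(\pi,\pi')\ge C_0\big(v^\pi(s)-v^{\pi'}(s)\big)$ whenever $v^\pi(s)>v^{\pi'}(s)$.

With deterministic transitions, this covers logistic, Thurstone and noiseless labelers, including ones whose noise changes from pair to pair. It says nothing about ties. The notation $\tilde O$ hides a fixed power of $\iota=\log\frac{SAH}{C_0\varepsilon\delta}$.

**Deterministic MDPs as Graphs.** Sections 3 and 4 assume deterministic transitions. The reachable states and a sink $\bot$ form a layered graph $(V,E)$ whose edges are state–action pairs. At most $SA$ episodes reveal this graph, since each episode can go to a known state and try a new action. Trajectories are paths from $s_0$ to $\bot$, and each is realized by a policy. We identify a path with its indicator vector in $\mathbb R^E$.

For the upper bounds we replace $(r,\varepsilon)$ by $(C_0r,C_0\varepsilon)$, so that $C_0=1$. Then $X=r\cdot(\tau-\tau')$ satisfies $|X|\le|\phi(\tau,\tau')|\le\frac12$, and $X$ and $\phi(\tau,\tau')$ never have opposite signs.

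**A Single Test.** For $\gamma\le1$, the routine $\mathrm{Sign}(\tau,\tau',\gamma)$ estimates $\phi(\tau,\tau')$ from $\lceil8\gamma^{-2}\log(2/\delta_1)\rceil$ comparisons. It answers "$+$" if the estimate exceeds $\gamma/2$, "$-$" if it is below $-\gamma/2$, and "?" otherwise. By Hoeffding's inequality, the estimate is within $\gamma/4$ with probability at least $1-\delta_1$. The answer is then *valid*:
$$+\ \Rightarrow\ X\ge0,\qquad -\ \Rightarrow\ X\le0,\qquad ?\ \Rightarrow\ |X|<\gamma .$$
We call $\gamma^{-2}$ the *work* of the call. In the analysis we condition each call on being valid. This changes the law of a run by at most $\delta_1$ per call in total variation, which we account for in Appendix A.5.

## 3 Testing Many Deviations at Once

**Definition 1.** A *bubble* $b=(p,q)$ is an ordered pair of nonempty paths with the same start and the same end. We write $z_b=p-q$, and $e(b)$ for the first edge of $p$. A *chain* is a sequence of bubbles in which each start is reachable from, or equal to, the previous end.

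Fix a chain $b_1,\dots,b_k$, so that $k\le H$, and put $\theta_j=r\cdot z_{b_j}$. Join $s_0$, the bubbles and $\bot$ by fixed paths. For $x\in\{0,1\}^k$, let $\tau(x)$ take the first branch of $b_j$ when $x_j=1$ and the second otherwise. Its reward is $\sum_j\theta_jx_j$ plus a constant.

It is tempting to compare random $\tau(x)$ and $\tau(x')$, and to average the outcomes with $x_j=1$, $x'_j=0$. This fails already for $k=2$. Let $\theta_1>\theta_2>0$ be small. Let the labeler be noiseless when the two bubbles pull in opposite directions, and linear otherwise. The average preference for $j=2$ is then close to $-1/8$.

Repeating each comparison until its sign is known removes this bias, but nearly tied pairs are expensive. Algorithm 1 therefore pursues only a random fraction of them. Near ties are also the pairs on which one bubble decides the outcome, so the signal grows in proportion to the cost.

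> **Algorithm 1. PST: Parallel Sign Test**
>
> **Input:** a chain, accuracy $\gamma=2^{-g}$ with $g\ge1$, confidence $\delta_2$.
>
> 1. Set $\lambda=\gamma/(512(g+1))$ and $B=\lambda^{-2}\log(H/\delta_2)$.
> 2. Repeat the following trial until $C=\sum c$, summed over trials, reaches $B$.
>    - Draw independent uniform $x,x'\in\{0,1\}^k$. Independently draw $\ell\in\{0,\dots,g\}$ with $\Pr[\ell\ge i]=2^{-i}$.
>    - For $i=0,\dots,\ell$, call $\mathrm{Sign}(\tau(x),\tau(x'),2^{-i})$, stopping at the first answer other than "?". Let $i$ be the last index used.
>    - Set $c=4^i$. Set $Z=2^i$ if the last answer was "$+$", and $Z=0$ otherwise.
>    - For every $j$, set $G_j=\mathbf 1\{x_j=1,x_j'=0\}\,(Z-\frac12)$.
> 3. *Flag* $b_j$ if $\sum G_j\ge2\lambda C$, summed over trials.

**Theorem 1.** *PST has total work $O(g^2\gamma^{-2}\log(H/\delta_2))$. With valid Sign calls, the following holds with probability at least $1-\delta_2$. Every bubble with $\theta_j\ge2\gamma$ is flagged, and every flagged bubble has $\theta_j\ge0$.*

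The guarantee for one bubble does not depend on the sizes of the others.

## 4 Combining Parallel Tests and Cutting Planes

The comparisons made by PPS do not form long chains. Two rollouts may never meet again, and each layer must wait for the later ones. We instead keep a guess $\hat r$ of the reward and search for errors in all layers at once.

### 4.1 Parallel Policy Search (ParPS)

**Certificates.** Let $\hat\tau$ be an optimal trajectory for $\hat r\in\mathbb R^E$. Call a bubble *admissible* if $\hat r\cdot z_b\le0$. A *clock* is a map $y:V\to[0,1]$ that is nondecreasing along edges. The length $|b|_y$ is the increase of $y$ from the start of $b$ to its end.

Fix an integer $1\le J\le\log_2(2H)$. The optimality of $\hat\tau$ can be certified by a small family of bubbles that are short on average along every trajectory.

**Proposition 2.** *There are $\Lambda_1=(O(\log S))^J$ and $\Lambda_2=O(JH^{1/J}\log^2S)$ with the following property. Let $\hat r$ be arbitrary, and let $y$ be a clock that increases by at least $1/(2H)$ on every edge. Then each edge $e$ has a set $\mathcal B_e$ of at most $\Lambda_1$ admissible bubbles with $e(b)=e$, such that every trajectory $\tau$ has a decomposition*
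$$\tau-\hat\tau=\sum_{e\in\tau}z_{b_e},\qquad b_e\in\mathcal B_e,\qquad \sum_{e\in\tau}|b_e|_y\le\Lambda_2 .$$

Bubbles in different layers need not be reachable from one another. Because Proposition 2 allows any such clock, duality nevertheless packs them into chains. Put $\Lambda=2\Lambda_1\Lambda_2$ and $[x]_\kappa=x\,\mathbf 1\{x\ge\kappa\}$.

**Proposition 3.** *Given $\hat r$, $\kappa>0$ and weights $w\in\mathbb R_{>0}^E$, there is a distribution over chains of admissible bubbles with the following property. If $D(b)$ is the probability that the chain contains $b$, then for every $u\in\mathbb R^E$ and every trajectory $\tau$,*
$$\sum_{b:\,e(b)\in\tau}\frac{D(b)\,[u\cdot z_b]_\kappa^2}{w_{e(b)}}\ \ge\ \frac{\big(u\cdot(\tau-\hat\tau)-H\kappa\big)_+^2}{\Lambda\|w\|_1}.\tag{1}$$

**The Reward Guess.** One chain may expose many errors, and each must count as progress. Form a balanced binary tree of intervals of the $H$ edge layers. Let $E_I$ be the set of edges in interval $I$, and let $n=\sum_I|E_I|=O(SA\log H)$.

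Let $I(b)$ be the smallest tree interval containing the layers of $b$. Different bubbles of a chain have different intervals $I(b)$. Indeed, they use disjoint layers, whereas a bubble assigned to $I$ covers its split point, or its only layer.

Let $g_{\max}$ be the least integer with $\kappa:=2^{1-g_{\max}}\le\varepsilon/(4H)$. Set
$$\eta=\Big(\frac{\kappa}{20Hn}\Big)^2,\qquad \sigma=2H\eta,\qquad M=n\log\frac3{2\eta},\qquad W=|E|+4M .$$
We maintain convex bodies $\mathcal K_I\subset\mathbb R^{E_I}$, initially $[-1,2]^{E_I}$. Padding vectors $\vartheta_I\in\mathbb R^{E_I}$ with zeros, define
$$\Phi=\min_{\sum_I\vartheta_I=0}\ \sum_I\log\int_{\mathcal K_I}e^{\vartheta_I\cdot x}\,dx .\tag{2}$$
At the minimizer, let $\nu_I$ be the distribution on $\mathcal K_I$ with density proportional to $e^{\vartheta_I\cdot x}$. Call $b$ *informative* if $\nu_{I(b)}\{x:z_b\cdot x\ge-\sigma\}\le\frac34$. To *cut* with $b$ is to intersect $\mathcal K_{I(b)}$ with this halfspace.

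**Proposition 4.** *Suppose that each round cuts only with informative bubbles from a single chain, all satisfying $r\cdot z_b\ge0$. Then in every round:*

*i) The minimizer in (2) exists, and the means of the $\nu_I$ are restrictions of one vector $\hat r\in\mathbb R^E$.*

*ii) At most $4M$ cuts have been made in total.*

*iii) Every bubble with $\hat r\cdot z_b\le0$ and $r\cdot z_b\ge\kappa$ is informative.*

Few errors in total would not be enough, since they might all lie on the optimal trajectory. Algorithm 2 therefore gives more weight to edges where it has already found errors.

> **Algorithm 2. ParPS: Parallel Policy Search**
>
> **Input:** $\varepsilon,\delta,J$.
>
> 1. Discover the graph. Set $w\equiv1$, $T=\lceil1024\,\Lambda WH\varepsilon^{-2}\log(4W/\delta)\rceil$ and $\delta_2=\delta/(4T)$.
> 2. In each of $T$ rounds:
>    - Compute $\hat r$ from (2) and record $\hat\tau$, breaking ties by a fixed rule.
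>    - Draw a chain from Proposition 3.
>    - Independently choose each $g\in\{1,\dots,g_{\max}\}$ with probability $4^{-g}$. With the remaining probability, end the round.
>    - Run PST on the chain with accuracy $2^{-g}$.
>    - For every flagged informative bubble $b$, cut with $b$ and add $1$ to $w_{e(b)}$.
> 3. Run a balanced knockout tournament among the distinct recorded trajectories. Each match is one Sign call with accuracy $\varepsilon/(2\lceil\log_2W\rceil)$, and the first trajectory advances unless the answer is "$-$".
>
> **Output:** a policy that follows the winner.
>
> Abort if (2) has no minimizer, if there are more than $4M$ cuts, or if some $g$ is chosen more than $2T4^{-g}$ times.

**Theorem 5.** *Suppose the transitions are deterministic and Assumption 1 holds at $s_0$. There is an absolute constant $c_0$ such that, for every $1\le J\le\log_2(2H)$, ParPS returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ using*
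$$N=\tilde O\left((c_0\log S)^J\,\frac{H^{1+1/J}SA}{C_0^2\varepsilon^2}\right)$$
*comparisons of complete trajectories and at most $H(SA+2N)$ steps.*

Taking $J=\lceil\sqrt{\log H/\log(c_0\log S)}\,\rceil$ gives the following.

**Corollary 6.** *Under the same conditions, the number of comparisons can be taken to be*
$$\tilde O\Big(\frac{HSA}{C_0^2\varepsilon^2}\Big)\cdot\exp\Big(2\sqrt{\log H\cdot\log(c_0\log S)}\Big).$$

### 4.2 Discussion

**Comparing with PEPS.** Without a simulator, the PEPS algorithm of [1] offers two guarantees (Corollaries 6 and 8 there). The table gives leading terms, without logarithms or $C_0$.

| Method | Comparisons | Steps |
|---|---|---|
| PEPS, first version | $H^2SA/\varepsilon^2$ | $H^3S^2A/\varepsilon^3$ |
| PEPS, second version | $HS^2A/\varepsilon^2$ | $H^2S^2A/\varepsilon^2$ |
| ParPS (deterministic MDPs) | $H^{1+o(1)}SA/\varepsilon^2$ | $H^{2+o(1)}SA/\varepsilon^2$ |

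On deterministic MDPs, ParPS improves both columns of both versions.

**Where determinism is used.** Two branches that reach the same state contribute additively to the value, whatever happens elsewhere. Under random transitions, a deviation at a later state is discounted by the probability of reaching it. The next section shows that this obstacle is real.

## 5 Lower Bounds

An *outcome-only* learner knows the transitions. It adaptively submits triples $(s,\pi,\pi')$ and receives only a bit with mean $\frac12+\phi_s(\pi,\pi')$. PPS is of this form.

**Theorem 7.** *Let $S\ge H\ge2$, $A\ge2$, $\varepsilon\le1/64$ and $\delta\le1/8$. Consider MDPs with at most $S$ states and linear preferences $\phi(\tau,\tau')=C_0(r(\tau)-r(\tau'))$. Suppose a learner makes at most $N$ comparisons and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

*i) If it does so on all deterministic instances, and $g:=1+\lceil\log_2\lfloor S/H\rfloor\rceil\le H$, then $N=\Omega\big(HSA/(gC_0\varepsilon)^2\big)$.*

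*ii) If it is outcome-only and does so on all stochastic instances, then $N=\Omega\big(\min\{H^2,S\}\,SA/(C_0\varepsilon)^2\big)$.*

Linear preferences satisfy Assumption 1 and the strong stochastic transitivity used in [1, Corollary 4]. For $S\ge H^2$, part ii) thus matches the bound of PPS up to its factor $\log(S/\delta)$.

## 6 Conclusion

In deterministic MDPs, the absence of a link function does not change the horizon exponent of PbRL, which is $1$. For outcome-only learners, random transitions raise the exponent to $2$. Open problems include i) the exponent for stochastic MDPs when rollouts may be inspected, ii) replacing the subpolynomial factor in Corollary 6 by logarithms, and iii) an efficient implementation.

## A Proofs

### A.1 Proof of Theorem 1

A trial has work at most $4c/3$, and $1\le c\le\gamma^{-2}$. So the number of trials is bounded, and the total work is at most $\frac43(B+\gamma^{-2})$.

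Fix $j$ and write $G=G_j$. Note that $G\ge-\frac12$ and $G^2\le c$. The reward difference in a trial is
$$X=\theta_j(x_j-x'_j)+Y,\qquad Y=U-U',$$
where $U=\sum_{l\ne j}\theta_lx_l$ and $U'=\sum_{l\ne j}\theta_lx'_l$ are i.i.d. Let $\rho=\Pr[|Y|\le\gamma]$.

*Cost.* Let $p_m=\Pr[\lfloor U/\gamma\rfloor=m]$. Then $\sum_mp_m^2\le\rho$. By Cauchy–Schwarz, $\lfloor U/\gamma\rfloor-\lfloor U'/\gamma\rfloor$ takes any given value with probability at most $\rho$. For any real $a$, the event $|Y-a|\le t$ allows at most $2t/\gamma+3$ such values. Conditioning on $x_j,x'_j$ gives
$$\Pr[|X|\le t]\le4t\rho/\gamma\qquad(t\ge2\gamma).$$
Call $i$ is made only if $\ell\ge i$ and $|X|\le2^{1-i}$. Hence
$$\mathbb E c\le\sum_{i=0}^g4^i\cdot2^{-i}\cdot\frac{8\cdot2^{-i}\rho}{\gamma}=\frac{\rho}{64\lambda}.\tag{3}$$

*Drift.* The factor $2^i$ in $Z$ cancels $\Pr[\ell\ge i]$. Thus $\mathbb E[Z\mid x,x']$ is the probability that a trial with $\ell=g$ ends in "$+$". By validity, this is $0$ if $X<0$ and $1$ if $X\ge\gamma$.

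The event $x_j=1,x'_j=0$ has probability $\frac14$, and $Y$ is symmetric. If $\theta_j<0$, then
$$\mathbb EG\le\tfrac14\big(\Pr[Y>0]-\tfrac12\big)\le0.$$
If $\theta_j\ge2\gamma$, then (3) gives
$$\mathbb EG\ge\tfrac14\big(\Pr[Y\ge-\gamma]-\tfrac12\big)=\rho/8\ge8\lambda\,\mathbb Ec.$$

*Concentration.* The trials are i.i.d. Suppose a function $\xi$ of a trial has $\mathbb Ee^\xi\le1$. By optional stopping and Markov's inequality, $\Pr[\sum\xi\ge\lambda^2B]\le\delta_2/H$.

If $\theta_j<0$, take $\xi=\lambda G-\lambda^2c$. Since $e^{u-u^2}\le1+u$ for $u\ge-\frac12$, we get $\mathbb Ee^\xi\le1+\lambda\mathbb EG\le1$. A flag implies $\sum\xi\ge\lambda^2C\ge\lambda^2B$.

If $\theta_j\ge2\gamma$, take $\xi=4\lambda^2c-\lambda G$. Then $\xi\le1$, $\mathbb E\xi\le-4\lambda^2\mathbb Ec$, and $\xi^2\le32\lambda^4c^2+2\lambda^2c\le3\lambda^2c$. So $\mathbb Ee^\xi\le1+\mathbb E\xi+\mathbb E\xi^2\le1$. The absence of a flag implies $\sum\xi\ge2\lambda^2C\ge\lambda^2B$.

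A union bound over the $k\le H$ bubbles finishes the proof. ∎

### A.2 Proof of Proposition 2

When $t$ is reachable from $v$, let $d(v,t)$ be the largest $\hat r$-reward of a path from $v$ to $t$, and fix one such *best path*. In particular $d(v,v)=0$. Put
$$L=\lceil\log_2(4|V|)\rceil,\qquad\beta=\max\{2L+2,\lceil(2H)^{1/J}\rceil\}.$$
For $1\le j\le J$, the *$j$-cells* are the level sets of $\lfloor\beta^jy\rfloor$. A path changes its $j$-cell at most $\beta^j$ times, and every edge changes the $J$-cell.

*Bunches.* We will assign each vertex a level in $\{0,\dots,L\}$. The *candidates* for $(j,v,t)$ are the vertices $u$ in the $j$-cell of $v$ that lie on a path from $v$ to $t$. The *score* of $u$ is $d(v,u)+d(u,t)$. One candidate *dominates* another if its level is strictly higher and its score is at least as large. Let $\Gamma_j(v,t)$ be the set of undominated candidates.

Domination is transitive, so every other candidate is dominated by a member of $\Gamma_j(v,t)$. The vertex $v$ is a candidate with the largest possible score $d(v,t)$. Hence $\Gamma_j(v,t)$ contains a vertex with that score, which we call *tight*.

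We claim that the levels can be chosen so that every $\Gamma_j(v,t)$ has size at most some $K=O(\log S)$. Draw them independently with $\Pr[\text{level}\ge i]=2^{-i}$. With probability at least $7/8$, all are at most $L$.

For a given triple, list the candidates by nonincreasing score, breaking ties independently of the levels. An undominated candidate is a *record*: its level is at least every earlier level. Each record after the first strictly raises the maximum with conditional probability $\frac12$. For $K\ge4L$, the probability of more than $K$ records with all levels at most $L$ is therefore at most $\Pr[\mathrm{Bin}(K,\frac12)\le L]\le e^{-K/8}$. A union bound over at most $J|V|^2$ triples proves the claim. Fix such levels.

*Routes.* A *route* at $v$ is a tuple $(t_0,\dots,t_J)$ with $t_0=\bot$ and $t_j\in\Gamma_j(v,t_{j-1})$. Necessarily $t_J=v$. Its *path* follows the best paths $t_J\to t_{J-1}\to\dots\to t_0$. Each vertex has at most $\Lambda_1:=K^J$ routes.

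Take an edge $e$ from $v\ne s_0$ to $v'$ and a route $(t'_i)$ at $v'$. Let $j$ be the least index with $t'_j\notin\Gamma_j(v,t'_{j-1})$, and call it the *type* of the step. It exists because $t'_J=v'$ is outside the $J$-cell of $v$. Build a route at $v$ by keeping $t_i=t'_i$ for $i<j$ and choosing $t_j\in\Gamma_j(v,t_{j-1})$ as follows.

- (a) If $v$ and $v'$ share a $j$-cell, then $t'_j$ is a candidate. Choose $t_j$ to dominate it.
- (b) Otherwise, choose $t_j$ tight.

For $i>j$, choose $t_i$ tight. Make all choices by a fixed rule.

Associate a bubble $b$ from $v$ to $t_{j-1}$ with this step. Its first branch is $e$ followed by the old path, and its second branch follows the new path. By tightness for $i>j$, the $\hat r$-reward of the second branch equals the score of $t_j$. In both cases this is at least $d(v,t'_j)+d(t'_j,t_{j-1})$, which bounds the $\hat r$-reward of the first branch. So $b$ is admissible.

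The two paths agree after $t_{j-1}$, so
$$z_b=e+(\text{old path})-(\text{new path}).\tag{4}$$
Also $|b|_y\le\beta^{1-j}$. This is trivial for $j=1$, and for $j>1$ it holds because $t_{j-1}$ lies in the $(j-1)$-cell of $v$.

For an edge $e$ leaving $s_0$, use instead the bubble $(e+\text{old path},\ \hat\tau)$. It is admissible and has length at most $1$. In all cases, let $\mathcal B_e$ contain the bubble of each route at the head of $e$.

*Decomposition.* Traverse $\tau$ backward, starting from the route $(\bot,\dots,\bot)$. The identities (4) telescope to $\sum_{e\in\tau}z_{b_e}=\tau-\hat\tau$.

Let $N_j$ count the steps of type at most $j$, with $N_0=0$. Fix $j$, and call a step a *reset* if it has type below $j$, or has type $j$ and falls under (b). There are at most $N_{j-1}+\beta^j$ resets. Every other step of type $j$ raises the level of $t_j$, and steps of higher type leave $t_j$ unchanged. So each stretch without a reset has at most $L$ steps of type $j$. This gives
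$$N_j+1\le(L+1)(N_{j-1}+1+\beta^j).$$
Since $\beta\ge2(L+1)$, induction yields $N_j+1\le2(L+1)\beta^j$. The total length is at most
$$1+\sum_{j=1}^JN_j\beta^{1-j}\le3(L+1)\beta J=:\Lambda_2.\qquad∎$$

### A.3 Proof of Proposition 3

We work with vectors indexed by the finitely many admissible bubbles. Let $\mathcal D$ be the set of nonnegative vectors that satisfy (1) for all $u$ and $\tau$. It is closed, convex and upward closed. Let $\mathcal C$ be the convex hull of the indicator vectors of chains, including the empty chain. We must show that $\mathcal C\cap\mathcal D\ne\emptyset$.

We first show that for every clock $y$, there is $D_y\in\mathcal D$ with
$$\sum_bD_y(b)\,|b|_y\le1.\tag{5}$$
Let $h(v)\in\{0,\dots,H\}$ be the layer of $v$, and apply Proposition 2 to $y'=\frac12(y+h/H)$. Define
$$D_y(b)=\frac{w_{e(b)}}{2\Lambda_1\|w\|_1\,|b|_{y'}}\quad\text{for }b\in\bigcup_e\mathcal B_e,$$
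and $D_y(b)=0$ otherwise. Then (5) follows from $|b|_y\le2|b|_{y'}$ and $|\mathcal B_e|\le\Lambda_1$.

For any $u$ and $\tau$, we have $u\cdot(\tau-\hat\tau)-H\kappa\le\sum_{e\in\tau}[u\cdot z_{b_e}]_\kappa$. By Cauchy–Schwarz, the square of this sum is at most
$$\Lambda_2\sum_{e\in\tau}\frac{[u\cdot z_{b_e}]_\kappa^2}{|b_e|_{y'}}=\Lambda\|w\|_1\sum_{e\in\tau}\frac{D_y(b_e)[u\cdot z_{b_e}]_\kappa^2}{w_e}.$$
So $D_y\in\mathcal D$.

Now suppose that $\mathcal C$ and $\mathcal D$ are disjoint. Since $\mathcal C$ is compact, some $a\ne0$ satisfies $a\cdot D>\max_{D'\in\mathcal C}a\cdot D'$ for all $D\in\mathcal D$. Upward closure forces $a\ge0$. Single bubbles are chains, so the maximum is positive, and we scale it to $1$.

Let $y(v)$ be the largest $a$-weight of a chain, possibly empty, from whose end $v$ is reachable. Then $y$ is a clock. Appending $b$ to a chain shows that $a_b\le|b|_y$. By (5), $a\cdot D_y\le1$, a contradiction. ∎

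### A.4 Proof of Proposition 4

Let $Q_I$ be the cube $r|_{E_I}+[-\eta,\eta]^{E_I}$. Since $\|z_b\|_1\le2H$, a cut with $r\cdot z_b\ge0$ removes no point of this cube. Hence $Q_I\subseteq\mathcal K_I$ throughout. Whenever $\sum_I\vartheta_I=0$, translating by $r$ gives
$$\prod_I\int_{Q_I}e^{\vartheta_I\cdot x}dx=\prod_I\int_{[-\eta,\eta]^{E_I}}e^{\vartheta_I\cdot x}dx\ \ge\ (2\eta)^n.\tag{6}$$

i) The middle expression in (6) tends to infinity with $\|\vartheta\|$. So the strictly convex objective in (2) has a unique minimizer. Its gradient in $\vartheta_I$ is the mean of $\nu_I$. For $e\in E_I\cap E_{I'}$, we may raise $\vartheta_I(e)$ and lower $\vartheta_{I'}(e)$ by the same amount. The two means therefore agree at $e$.

ii) Taking $\vartheta=0$ shows that $\Phi\le n\log3$, and (6) shows that $\Phi\ge n\log(2\eta)$. These bounds differ by $M$. The cuts of one round act on different bodies. At the old minimizer, each cut multiplies its integral by at most $\frac34$. So $\Phi$ falls by at least $\log\frac43>\frac14$ per cut.

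iii) By (6), $\prod_I\nu_I(Q_I)\ge e^{-\Phi}(2\eta)^n\ge e^{-M}$. Hence $\nu_I(Q_I)\ge e^{-M}$ for each $I$.

Let $F(t)=\nu_{I(b)}\{z_b\cdot x\ge t\}$. Since $r\cdot z_b\ge\kappa$, we have $z_b\neq0$, and the cube gives $F(\kappa-\sigma)\ge e^{-M}$. The mean of $z_b\cdot x$ is $\hat r\cdot z_b\le0$, so Lemma 8 gives $F(0)\le1-1/e$.

Put $a=\sigma/\kappa\in(0,1)$. From $\log x\le\sqrt x$ we obtain $aM\le2Hn\sqrt{3\eta/2}\,/\kappa<\frac18$. Since $0=(1-a)(-\sigma)+a(\kappa-\sigma)$, the log-concavity of $F$ yields
$$F(-\sigma)\le F(-\sigma)^{1-a}\le\frac{F(0)}{F(\kappa-\sigma)^a}\le(1-1/e)\,e^{1/8}<\frac34.\qquad∎$$

### A.5 Proof of Theorem 5

*Sample complexity.* By Theorem 1 and the abort rules, the work of all rounds is at most
$$\sum_{g\le g_{\max}}2T4^{-g}\cdot O\big(g^24^g\log(HT/\delta)\big)=O\big(Tg_{\max}^3\log(HT/\delta)\big).$$
The guess changes only after a cut, so there are at most $4M+1\le W$ distinct recorded trajectories. The tournament thus has work $O(W\varepsilon^{-2}\log^2W)$.

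Let $N_0$ be the resulting deterministic bound on the total work. It also bounds the number of Sign calls. Set $\delta_1=\delta/(4N_0)$. The number of comparisons is then $O(N_0\log(N_0/\delta))$.

We have $W=\tilde O(SA)$ and $\log T=O(\iota^2)$, so this number is $\tilde O(\Lambda HSA/\varepsilon^2)$. Substituting $\Lambda$ and undoing the scaling by $C_0$ gives the stated $N$. Each comparison takes $2H$ steps, and discovering the graph takes at most $HSA$.

*Idealization.* Condition each Sign call on validity, and then each PST call on the conclusion of Theorem 1. Coupling call by call, the real and idealized runs differ with probability at most $N_0\delta_1+T\delta_2=\delta/2$. In the idealized run Proposition 4 always applies. So $\|w\|_1\le W$, and the first two abort rules never trigger.

The number of rounds that choose $g$ is binomial with mean
$$T4^{-g}\ge\frac{T\varepsilon^2}{256H^2}\ge4\log(4W/\delta),$$
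where we used $\kappa>\varepsilon/(8H)$ and $W\ge H$. By Chernoff's bound, it exceeds twice its mean with probability at most $\delta/(4W)$. Since $g_{\max}\le M\le W$, the last abort rule triggers with probability at most $\delta/4$. We now analyze the idealized run without that rule.

*Some guess is good.* Let $\tau^*$ be optimal for $r$, and define
$$\Psi=\frac1H\sum_{e\in\tau^*}\log w_e\in[0,\log W].$$
The bubbles of a chain have different first edges. So the increase $\Delta\Psi$ in one round lies in $[0,1]$. Call a round *bad* if $r\cdot(\tau^*-\hat\tau)>\varepsilon/2$. This is determined before its chain is drawn.

Suppose the chain contains a bubble $b$ with $e(b)\in\tau^*$ and $\theta=r\cdot z_b\ge\kappa$. As $\theta\le\frac12$, some $g\in\{1,\dots,g_{\max}\}$ satisfies $\theta/4<2^{-g}\le\theta/2$. This $g$ is chosen with probability at least $\theta^2/16$. The bubble is then flagged, and it is informative by Proposition 4 iii). It raises $\Psi$ by $H^{-1}\log(1+1/w_{e(b)})\ge1/(2Hw_{e(b)})$.

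Apply (1) with $u=r$, and recall that $H\kappa\le\varepsilon/4$. In a bad round,
$$\mathbb E[\Delta\Psi\mid\text{past}]\ \ge\ \frac1{32H}\sum_{b:\,e(b)\in\tau^*}\frac{D(b)[r\cdot z_b]_\kappa^2}{w_{e(b)}}\ \ge\ \frac{\varepsilon^2}{512\,\Lambda WH}=:\mu .$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, a bad round has $\mathbb E[e^{-\Delta\Psi}\mid\text{past}]\le e^{-\mu/2}$. By induction on the rounds, the final potential satisfies
$$\mathbb E\big[e^{-\Psi}\,\mathbf 1\{\text{all rounds are bad}\}\big]\le e^{-\mu T/2}.$$
So all rounds are bad with probability at most $We^{-\mu T/2}\le\delta/4$.

*Selection.* Otherwise, some recorded trajectory is $\varepsilon/2$-optimal. Each stage of the tournament lowers the best surviving reward by at most $\varepsilon/(2\lceil\log_2W\rceil)$. The winner is therefore $\varepsilon$-optimal. The failure probabilities add up to at most $\delta$. ∎

### A.6 Proof of Theorem 7

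Both parts use $m$ disjoint *tasks*, each a set of $k\ge2$ state–action pairs. For a uniformly random $\omega\in\{1,\dots,k\}^m$, pair $\omega_i$ of task $i$ has reward $\Delta$, and all other rewards are zero. The transitions do not depend on $\omega$. In both constructions, every trajectory has reward at most $16\varepsilon\le\frac14$. Moreover, a policy determines a guess $\hat\omega$, and its value is $16\varepsilon$ times the fraction of correct coordinates.

For a query, let $u_{i,a}$ be the difference between the probabilities that its two sides use pair $a$ of task $i$. The answer is a bit with mean
$$\tfrac12+C_0\Delta\sum_iu_{i,\omega_i}\in[\tfrac14,\tfrac34].$$
Suppose every query has $\sum_{i,a}u_{i,a}^2\le R$. We claim that a successful learner needs
$$N>\frac{mk}{2^{11}R\,C_0^2\Delta^2}.\tag{7}$$

Assume otherwise. The *load* of task $i$ is the sum of $\sum_au_{i,a}^2$ over all queries. In every run, at most $m/8$ tasks have load above $\ell=8RN/m$.

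Fix $i$ and the other coordinates of $\omega$. Modify the learner to stop and guess arbitrarily just before the load of task $i$ would exceed $\ell$. Let $P_a$ be the law of the modified run when $\omega_i=a$. Let $P_0$ be its law when task $i$ has no reward.

For Bernoulli means in $[\frac14,\frac34]$, the KL divergence is at most six times the squared difference. The chain rule gives
$$\frac1k\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{6C_0^2\Delta^2\ell}{k}<\frac1{32}.$$
By the Pinsker and Jensen inequalities, the modified learner guesses $\omega_i$ with probability at most $\frac1k+\frac18\le\frac58$.

The original learner differs from it only when the load of task $i$ exceeds $\ell$. Averaging over $i$, its expected fraction of errors is at least $\frac38-\frac18=\frac14$. This fraction is then at least $\frac18$ with probability at least $\frac17>\delta$. On that event the policy loses at least $2\varepsilon$, which proves (7).

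Now let $q=\lfloor S/H\rfloor$.

i) Place $m=\lfloor H/g\rfloor$ binary trees in series, each with $g$ layers and $q$ leaves in its last layer. Every action at a leaf leads to the next root. After the last tree, fill the remaining layers with single states. Task $i$ consists of the $k=qA$ pairs at the leaves of tree $i$, and $\Delta=16\varepsilon/m$.

Any trajectory, complete or partial, uses at most one pair per task. So we may take $R=2m$. Rollouts carry no further information, because the transitions are deterministic. Then (7) gives
$$N=\Omega\Big(\frac{m^2qA}{C_0^2\varepsilon^2}\Big)=\Omega\Big(\frac{HSA}{g^2C_0^2\varepsilon^2}\Big).$$

ii) After $s_0$, take $H-1$ layers of $q$ states. Every action moves to a uniformly random state of the next layer. Each of these $m=q(H-1)$ states is a task with $k=A$, and $\Delta=16\varepsilon/(H-1)$.

The starting state of a query contributes at most $2$ to $\sum_{i,a}u_{i,a}^2$. Every later state contributes at most $2/q^2$. So we may take $R=2+2(H-1)/q$, and (7) gives
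$$N=\Omega\Big(\frac{qH^3A}{(1+H/q)\,C_0^2\varepsilon^2}\Big)=\Omega\Big(\frac{\min\{H^2,S\}\,SA}{C_0^2\varepsilon^2}\Big).\qquad∎$$

## B Auxiliary Lemma

Appendix A.4 uses two standard facts. The first is due to Prékopa [14]. The second is the log-concave form of Grünbaum's inequality [15].

**Lemma 8.** *Let $x$ have a log-concave density on $\mathbb R^d$, and let $z\ne0$. Then the function $t\mapsto\Pr[z\cdot x\ge t]$ is log-concave, and $\Pr[z\cdot x\ge\mathbb E(z\cdot x)]\le1-1/e$.*
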